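# A REFLECTION PRINCIPLE FOR THE WEIGHTS OF V–UNIFORMLY ERGODIC MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for integration by a $V$-uniformly ergodic Markov chain depend on the weight $V$. Interpolation leads from $V$ to smaller weights and to weighted $L^p$-spaces. We ask for the way back. For chains converging in total variation and $1<p<\infty$, the weighted $L^p$-spaces with a spectral gap are exactly those which interpolate between a weight of the chain and a weight of its time reversal. On $\mathbb R^d\times\mathbb Z^m$ the two families of weights are linked explicitly. If $\varrho$ is the invariant density and the increment densities, weighted by $V$, have an integrable majorant, then the chain is $V$-uniformly ergodic if and only if its time reversal is $1/(\varrho V)$-uniformly ergodic, and the rates agree. For random walk Metropolis chains with a proposal density it follows that the weight $\varrho^{-1/2}$ gives exactly the $L^2$-rate, which no other weight improves. On a connected graph of bounded degree the reflection holds for all nearest neighbour chains if and only if the volume growth is uniformly subexponential.

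*2020 Mathematics Subject Classification.* 60J05; Secondary: 65C05, 47A10.

*Key words and phrases.* $V$-uniform ergodicity, time reversal, factorization of weights, Wiener's lemma, numerical integration.

## 1. Introduction

Let $K$ be a transition kernel with invariant probability $\pi$, and let $X_0,X_1,\dots$ be the chain started from a distribution $\nu$. The sample mean and its error are

$$
\vartheta_N(f):=\frac1N\sum_{j=1}^N f(X_j),\qquad
e(f,\vartheta_N,\nu,K):=\Big(\mathbb E\,\Big|\vartheta_N(f)-\int f\,d\pi\Big|^2\Big)^{1/2}.
$$

Mathé [14] controls this error uniformly over classes of integrands when $K$ is $V$-uniformly ergodic. The weight $V$ prescribes both the integrands and the initial distributions which are covered, so it matters which weights a given chain has. Two interpolation arguments in [14] produce new spaces from $L^\infty(V)$. One leads to the smaller weights $V^\theta$, $0<\theta<1$, the other to the Hilbert space $L^2(V^{-1}\pi)$.

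Can these steps be undone? That is, does every spectral gap in a weighted $L^p$-space come from weighted sup-norms, and can a weight be enlarged rather than shrunk? Both answers involve the time reversal $K^*$.

Section 3 settles the first question for $1<p<\infty$ and all chains which converge in total variation. Section 4 contains the main result. For a chain on $\mathbb R^d\times\mathbb Z^m$ with invariant density $\varrho$, the map

$$
V\longmapsto V^\sharp:=\frac1{\varrho V}
$$

exchanges the weights of $K$ and of $K^*$ and preserves the rate of convergence, provided the $V$-weighted increment densities have an integrable majorant. For lattice chains with bounded jumps this proviso can be dropped. Since the map reverses order, it turns small weights into large ones. Section 5 draws the consequences for Metropolis chains and for integration. Section 6 determines the graphs of bounded degree on which the reflection is valid.

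The closest earlier results are of two kinds. For reversible chains geometric ergodicity is equivalent to a gap in $L^2(\pi)$, see [16, 18] and the survey [6]. Without reversibility the gap still implies geometric ergodicity, but not conversely [12]. The weights obtained there are defined through the dynamics and are not explicit. On the other hand, the explicit weights $\varrho^{-s}$ have been verified for Metropolis chains under conditions on the tails of $\varrho$, see [17, 10, 5]. Hervé and Ledoux [9] relate the two kinds of gap for band matrices on $\mathbb N$ under asymptotic conditions on the entries. We need no tail, smoothness or limit condition on $\varrho$, and we obtain equality of rates. The origins of our analytic tools are given in Remarks 2, 3 and 7.

## 2. Gaps, weights and duality

Throughout, $X$ is a standard Borel space and $K^n(x,\cdot)\to\pi$ in total variation for $\pi$-almost all $x$. This holds for aperiodic positive Harris chains. Functions are complex valued and are identified if they agree almost everywhere. We write

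$$
Pf(x):=\int f(y)\,K(x,dy),\qquad Ef:=\int f\,d\pi .
$$

The time reversal is determined by $\pi(dx)K(x,dy)=\pi(dy)K^*(y,dx)$, and $P^*$ is its operator. A *weight* is a measurable function $X\to(0,\infty)$. The norm of $L^\infty(V)$ is $\operatorname{ess\,sup}|f|/V$. Constants $C$ may change from line to line, and $p'$ is the exponent conjugate to $p$.

**Definition 1.** Let $\mathcal B$ be $L^\infty(V)$ or $L^p(w\pi)$, for a weight $V$ or $w$. We say that $P$ has a *gap* on $\mathcal B$ if $P$ and $E$ are bounded on $\mathcal B$ and $\|P^n-E\|_{\mathcal B}\to0$. The *rate* is

$$
r(P,\mathcal B):=\lim_{n\to\infty}\|P^n-E\|_{\mathcal B}^{1/n}
$$

if there is a gap, and $1$ otherwise. The weight $V$ is *admissible* for $K$ if $P$ has a gap on $L^\infty(V)$. We put $r(K,V):=r(P,L^\infty(V))$.

Since $P^n-E=(P-E)^n$ for $n\ge1$, the norms tend to zero as soon as one of them is less than $1$. Thus a gap is the same as a rate less than $1$.

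**Remark 1.** Boundedness of $E$ on $L^\infty(V)$ means that $V$ is integrable and bounded away from zero. So, up to a constant factor, $V\ge1$, and admissibility is $V$-uniform ergodicity. Every solution of the geometric drift condition is admissible, and every geometrically ergodic chain has an admissible weight; see [15, Chaps. 15, 16] and [6].

The spaces $L^1(W\pi)$ and $L^\infty(W)$ norm each other under the pairing $\int fg\,d\pi$. Hence

$$
r(K^*,W)=r(P,L^1(W\pi)).\tag{1}
$$

From [14, Prop. 3] we take

$$
r(K,V^\theta)\le r(K,V)^\theta,\qquad 0<\theta\le1.\tag{2}
$$

The argument of [14, Lemma 1] works with two weights.

**Lemma 1.** *Let $V,W$ be weights and $1<p<\infty$. If $P$ and $E$ are bounded on $L^\infty(V)$ and on $L^1(W\pi)$, then for $T=P$, $T=E$ and $T=P^n-E$,*

$$
\|T\|_{L^p(V^{1-p}W\pi)}\le\|T\|_{L^\infty(V)}^{1/p'}\,\|T\|_{L^1(W\pi)}^{1/p}.
$$

**Proof.** Apply the Riesz–Thorin theorem to $V^{-1}TV$ and the measure $VW\pi$. $\square$

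## 3. Reversing the interpolation

Lemma 1 accounts for all gaps in weighted $L^p$-spaces.

**Theorem 1.** *Let $1<p<\infty$ and let $w$ be a weight. Then $P$ has a gap on $L^p(w\pi)$ if and only if*

$$
w=V^{1-p}\,W
$$

*with $V$ admissible for $K$ and $W$ admissible for $K^*$.*

**Proof.** Sufficiency follows from Lemma 1 and (1).

Suppose that $P$ has a gap on $\mathcal B=L^p(w\pi)$. The dual space is $\mathcal B'=L^{p'}(w^{1-p'}\pi)$. As $E$ is bounded, $w$ and $w^{1-p'}$ are $\pi$-integrable.

We first pass to positive operators. Let $\varphi_n(x,y)$ be a jointly measurable density of the part of $K^n(x,\cdot)$ which is absolutely continuous with respect to $\pi$. Put $g_n:=(1-\varphi_n)^+$ and $M_nf(x):=\int g_n(x,y)f(y)\,\pi(dy)$. Then $0\le g_n\le1$, and convergence in total variation gives $\int g_n(x,y)\,\pi(dy)\to0$ for almost all $x$. By Hölder's inequality and two applications of dominated convergence,

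$$
\|M_n\|_{\mathcal B}^p\le\int\Big(\int g_n(x,y)^{p'}w(y)^{1-p'}\pi(dy)\Big)^{p/p'}w(x)\,\pi(dx)\longrightarrow0 .
$$

The positive kernel $|K^n(x,\cdot)-\pi|$ has the operator $R_n=P^n-E+2M_n$. Therefore $\|R_n\|_{\mathcal B}\to0$.

Choose $n_i\ge1$ with $\|R_{n_i}\|_{\mathcal B}\le2^{-i}$ and let

$$
A:=P+E+\sum_{i\ge1}i\,R_{n_i}.
$$

This positive kernel is bounded on $\mathcal B$. Its adjoint $A^*$ with respect to $\pi$ is bounded on $\mathcal B'$, and it is again a positive kernel, by disintegration of each summand. For $u\ge0$ set

$$
Tu:=\big(A(u^{p'})\big)^{1/p'}+\big(w^{-1}A^*(wu^p)\big)^{1/p}.
$$

The map $T$ is positively homogeneous and, by Minkowski's inequality, countably subadditive. Moreover,

$$
\int\big(A(u^{p'})\big)^pw\,d\pi\le C\int u^{pp'}w\,d\pi,\qquad
\int\big(A^*(wu^p)\big)^{p'}w^{1-p'}d\pi\le C\int u^{pp'}w\,d\pi .
$$

So $\|Tu\|\le c\|u\|$ in $L^{pp'}(w\pi)$ for some $c>0$. This space contains the constants. Hence $u:=\sum_{j\ge0}(2c)^{-j}T^j1$ satisfies $1\le u<\infty$ and $Tu\le2cu$ almost everywhere.

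Put $V:=u^{p'}$ and $W:=wu^p$. Then $V^{1-p}W=w$, $AV\le CV$ and $A^*W\le CW$. Thus $A$ is bounded on $L^\infty(V)$ and on $L^1(W\pi)$. On both spaces $P$ and $E$ are therefore bounded and $\|P^{n_i}-E\|\le C/i$. This gives a gap on both, and (1) completes the proof. $\square$

**Remark 2.** Theorem 1 has the form of Jones' factorization of Muckenhoupt weights [11]. The series defining $u$ is the device of Coifman, Jones and Rubio de Francia [4]; see also Weis [20] for changes of density for positive operators. The probabilistic ingredient is the passage from $P^n-E$ to its modulus. For $p=2$ and $w=1$ the theorem says that a gap in $L^2(\pi)$ amounts to one weight being admissible for both $K$ and $K^*$.

## 4. Reflection of weights

The weights in Theorem 1 are not explicit. For chains which move locally we can say much more.

In this section and the next, $X$ is a Borel subset of $G=\mathbb R^d\times\mathbb Z^m$, where $d$ or $m$ may be zero. The Haar measure is $dx$, and $\pi(dx)=\varrho(x)\,dx$ with $0<\varrho<\infty$ on $X$. Increments are measured by

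$$
\Lambda:=(\text{Lebesgue}+\delta_0)^{\otimes d}\otimes(\text{counting measure on }\mathbb Z^m),
$$

and we assume that

$$
Pf(x)=\int f(x+z)\,k(x,z)\,\Lambda(dz),\tag{3}
$$

with a measurable $k\ge0$ which vanishes unless $x,x+z\in X$. The atoms $\delta_0$ allow rejections, and also updates of only some coordinates. The measure $dx\,\Lambda(dz)$ is invariant under $(x,z)\mapsto(x+z,-z)$. So $K^*$ has the form (3) with

$$
k^*(x,z)=\varrho(x+z)\,k(x+z,-z)/\varrho(x).\tag{4}
$$

**Definition 2.** A weight $V$ is *tame* for $K$ if, for some $\gamma\in L^1(\Lambda)$,

$$
k(x,z)\,V(x+z)/V(x)\le\gamma(z)\quad\text{for almost all }(x,z).
$$

By (4), $V$ is tame for $K$ if and only if $V^\sharp=1/(\varrho V)$ is tame for $K^*$. If $d=0$ and the jumps are bounded, then every admissible weight is tame, because $PV\le CV$.

The analytic core of the argument is the following lemma. We use the theorem of Bochner and Phillips [3]: *if a function on a torus, with values in a unital Banach algebra, has an absolutely convergent Fourier series and is invertible at every point, then its inverse has an absolutely convergent Fourier series.* The case of several variables follows from that of one variable by iteration.

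**Lemma 2.** *Let $Sf(x)=\int\kappa(x,z)f(x+z)\,\Lambda(dz)$, where $|\kappa(x,z)|\le\gamma(z)$ and $\gamma\in L^1(\Lambda)$. Let $1\le p<\infty$ and $0<\tau<1$. Suppose that $\|S^n-\Pi\|_{L^p(G)}\le C\tau^n$ for a bounded operator $\Pi$ of rank at most one. Then for every $\sigma\in(\tau,1)$,*

$$
\|(S^n-\Pi)f\|_\infty\le C_\sigma\,\sigma^n\|f\|_\infty,\qquad f\in L^p(G)\cap L^\infty(G),\ n\ge1 .
$$

**Proof.** The limit $\Pi$ is a projection with $S\Pi=\Pi S=\Pi$, and $S$ has spectral radius at most $\tau$ on its kernel. So $\lambda-S$ is invertible on $L^p$ for $\tau<|\lambda|<1$, and

$$
S^n-\Pi=\frac1{2\pi i}\oint_{|\lambda|=\sigma}\lambda^n(\lambda-S)^{-1}\,d\lambda .\tag{5}
$$

We move from $L^p$ to $L^\infty$ one real coordinate at a time. With $e_1,\dots,e_d$ the unit vectors of $\mathbb R^d$, let

$$
[f]_d:=|f|,\qquad [f]_{j-1}(x):=\Big(\int_0^1[f]_j(x+te_j)^p\,dt\Big)^{1/p}.
$$

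Let $Y_j$ be the Banach space with norm $\operatorname{ess\,sup}[f]_j$. Then $L^\infty=Y_d\subset\dots\subset Y_0$ and $L^p\subset Y_0$, with continuous inclusions. By Minkowski's inequality, an operator whose kernel is bounded by $\gamma$ has norm at most $\int\gamma\,d\Lambda$ on each of these spaces. We prove by induction on $j$:

$(\mathrm I_j)$ *For every pair $(S,\Pi)$ as in the lemma and $\tau<|\lambda|<1$, the operator $\lambda-S$ is invertible on $Y_j$.*

*Step 1: $(\mathrm I_0)$.* Partition $G$ into the cells $Q_a=a+[0,1)^d\times\{0\}$, $a\in\mathbb Z^{d+m}$. The norm of $Y_0$ is equivalent to $\sup_a\|1_{Q_a}f\|_p$. Call an operator $H$ on $L^p$ a *$b$-diagonal* if $H=\sum_a1_{Q_a}H1_{Q_{a+b}}$. It acts cell by cell on $Y_0$, with no larger norm when $Y_0$ carries this equivalent norm.

The operator $T:=\lambda-S$ is a sum of $b$-diagonals $T_b$. The kernel of the $b$-diagonal of $S$ is bounded by $\gamma(z)1_{\{|z-b|_\infty<1\}}$, so $\sum_b\|T_b\|<\infty$. Let $U_\xi$ be multiplication by $e^{i\xi\cdot a}$ on $Q_a$. Then

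$$
\sum_be^{i\xi\cdot b}\,T_b=U_\xi^{-1}TU_\xi
$$

is invertible on $L^p$ for all $\xi$. By the Bochner–Phillips theorem,

$$
U_\xi^{-1}T^{-1}U_\xi=\sum_be^{i\xi\cdot b}H_b,\qquad\sum_b\|H_b\|<\infty .
$$

Multiplying by indicators of cells on both sides and comparing Fourier coefficients shows that $H_b$ is a $b$-diagonal. The sums $\sum_bT_bH_{a-b}$ and $\sum_bH_bT_{a-b}$ equal $I$ for $a=0$ and vanish otherwise. These identities hold cell by cell, hence on $Y_0$. So $\sum_bH_b$ inverts $T$ on $Y_0$.

*Step 2: the moves which fix a coordinate.* Let $1\le j\le d$ and assume $(\mathrm I_{j-1})$. Let $D$ have the kernel $\kappa(x,z)1_{\{z_j=0\}}$. It commutes with multiplication by $1_J$ for every slab $J=\{x:\ t\le x_j<t+\varepsilon\}$. We claim that

$$
\|D^n\|_{L^p}\le\|S^n-\Pi\|_{L^p}.\tag{6}
$$

For each $\varepsilon$, the left side is the supremum of $\|1_JD^n1_J\|$ over the slabs of width $\varepsilon$. Expanding $(D+(S-D))^n$ gives

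$$
|(S^n-D^n)f(x)|\le\int|f(x+z)|\,\mu(dz),
$$

where $\mu$ is a finite measure whose $j$-th marginal is absolutely continuous. So $\|1_J(S^n-D^n)1_J\|\le\mu(|z_j|<\varepsilon)$. If $u$ spans the range of $\Pi$, then $\|1_J\Pi1_J\|\le C\|1_Ju\|_p$. Both bounds tend to zero with $\varepsilon$, uniformly in $J$. This proves (6).

By (6) we may apply $(\mathrm I_{j-1})$ to the pair $(D,0)$. Thus $\lambda-D$ has an inverse $H$ on $Y_{j-1}$, and $H$ commutes with every $1_J$. For $g\in Y_j$ and $f:=Hg$ we get

$$
\|1_Jf\|_{Y_{j-1}}\le\|H\|\,\|1_Jg\|_{Y_{j-1}}\le\varepsilon^{1/p}\|H\|\,\|g\|_{Y_j}.
$$

Hence, for almost all $x$ and simultaneously for all slabs with rational endpoints,

$$
\int_0^11_J(x+te_j)\,[f]_j(x+te_j)^p\,dt\le\varepsilon\,\|H\|^p\|g\|_{Y_j}^p .
$$

Lebesgue's differentiation theorem and Fubini's theorem give $[f]_j\le\|H\|\,\|g\|_{Y_j}$ almost everywhere. So $\lambda-D$ is invertible on $Y_j$ as well.

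*Step 3: $(\mathrm I_j)$.* For an integer $L$ write $S=D+A+R$, where $A$ has the kernel $\kappa$ restricted to

$$
\{z:\ z_j\ne0,\ |z|_\infty\le L,\ \gamma(z)\le L\}.
$$

The norms of $R$ on $Y_{j-1}$ and $Y_j$ tend to zero as $L\to\infty$. Fix $L$ such that $\lambda-D-R$ is invertible on both spaces. Let $\Lambda'$ be the product of the factors of $\Lambda$ other than the $j$-th. Minkowski's inequality, followed by Hölder's inequality on unit intervals, yields

$$
[Af]_j(x)\le L\int_{|z'|_\infty\le L}\int_{-L}^L[f]_j(x+z'+te_j)\,dt\,\Lambda'(dz')\le C\|f\|_{Y_{j-1}}
$$

almost everywhere. So $A$ maps $Y_{j-1}$ into $Y_j$.

Given $g\in Y_j$, let $f\in Y_{j-1}$ be the unique solution of $(\lambda-S)f=g$. Then $(\lambda-D-R)f=g+Af\in Y_j$, and therefore $f\in Y_j$. Thus $\lambda-S$ is bijective on $Y_j$, which proves $(\mathrm I_j)$.

*Step 4.* By $(\mathrm I_d)$ the resolvent of $S$ on $L^\infty$ exists on the circle $|\lambda|=\sigma$, and it is bounded there by continuity. On $L^p\cap L^\infty$ it agrees with the resolvent on $L^p$, since $\lambda-S$ is injective on $Y_0$. For such functions the integral in (5) converges in $L^p$ and in $L^\infty$, to the same element of $Y_0$. Estimating it in $L^\infty$ proves the lemma. $\square$

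**Remark 3.** Step 1 is the known noncommutative Wiener lemma of Gohberg, Kaashoek and Woerdeman [7], Baskakov [1] and Kurbatov [13]. Kurbatov also treats integral operators majorized by convolution with an integrable function. Steps 2 and 3 accommodate the singular parts of $\Lambda$.

For $1\le p\le\infty$ let $\mathcal L^p_V$ be the space with norm $\|f/V\|_{L^p(X,dx)}$. Three cases are of interest:

$$
\mathcal L_V^\infty=L^\infty(V),\qquad\mathcal L_V^1=L^1(V^\sharp\pi),\qquad\mathcal L^p_{\varrho^{-1/p}}=L^p(\pi).\tag{7}
$$

**Theorem 2.** *Let $K$ have the form (3) and let $V$ be tame. Then $r(P,\mathcal L_V^p)$ does not depend on $p\in[1,\infty]$. In particular,*

$$
r\Big(K^*,\frac1{\varrho V}\Big)=r(K,V),
$$

*and $V$ is admissible for $K$ if and only if $1/(\varrho V)$ is admissible for $K^*$.*

**Proof.** Write $r_p:=r(P,\mathcal L^p_V)$. Put $S:=V^{-1}PV$ and $\Pi f:=V^{-1}\int fV\varrho\,dx$, both extended by zero outside $X$. For $n\ge1$ the norm of $P^n-E$ on $\mathcal L_V^p$ is that of $S^n-\Pi$ on $L^p(G)$. By tameness $S$ has the form required in Lemma 2.

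Let $p<\infty$ and $r_p<\tau<\sigma<1$. Apply Lemma 2 with $n=1$ to indicators of bounded sets. Monotone convergence shows that the positive operator $\Pi$ is bounded on $L^\infty$. By dominated convergence the estimate of the lemma then extends to all $f\in L^\infty$. Hence $r_\infty\le r_p$, an inequality which is trivial if $r_p=1$.

The transposes of $S$ and $\Pi$ with respect to $dx$ are again positive and of the same form, with $\gamma(-z)$ in place of $\gamma(z)$. The same argument, applied to them with the exponent $p'$, gives $r_1\le r_p$ for $p>1$.

So $r_1=r_\infty\le r_p$ for all $p$, and the Riesz–Thorin theorem gives the opposite inequality. The last assertion follows from (1) and (7). $\square$

**Remark 4.** For a tame admissible $V$ the weight $V^\sharp$ is integrable and bounded away from zero. That is,

$$
\int_X\frac{dx}{V(x)}<\infty\qquad\text{and}\qquad V\le\frac C\varrho .\tag{8}
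$$

So tameness cannot be omitted in general: for independent sampling from a positive density on $\mathbb R$ the weight $V=1$ is admissible, and (8) fails. For lattice chains with bounded jumps it can be omitted, since admissibility of either $V$ for $K$ or $V^\sharp$ for $K^*$ implies it.

## 5. Larger weights and numerical integration

**Definition 3.** A chain of the form (3) is *dominated* if $k(x,z)$ and $k^*(x,z)$ are bounded by a function $\gamma(z)$ in $L^1(\Lambda)$. Equivalently, the weights $1$ and $1/\varrho$ are tame.

Lattice chains with bounded jumps are dominated. So is every Metropolis–Hastings chain whose proposed increments have $\Lambda$-densities with an integrable majorant, because $k^*=k$ and rejections only add mass at $z=0$. This includes random walk Metropolis with an arbitrary proposal density and its coordinatewise random scan version, whatever the target density.

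We first extend (2) in the direction of larger weights. Reversibility is not needed.

**Corollary 1.** *Let $K$ be dominated and let $V$ be tame and admissible. If $\alpha>0$, $\beta\ge0$ and $\alpha+\beta\le1$, then $V^\alpha\varrho^{-\beta}$ is admissible, and*

$$
r(K,V^\alpha\varrho^{-\beta})\le r(K,V)^\alpha .
$$

**Proof.** For $\beta=0$ this is (2). Otherwise let $p:=1/\beta$, $\theta:=\alpha/(1-\beta)$ and $U:=V^\alpha\varrho^{-\beta}$. Apply Lemma 1 to the weights $V^\theta$ and $1$, using (2) and $\|P^n-E\|_{L^1(\pi)}\le2$. The rate on $L^p(V^{\theta(1-p)}\pi)=\mathcal L_U^p$ is thus at most $r(K,V)^\alpha$. The weight $U$ is a weighted geometric mean of the tame weights $V$, $1/\varrho$ and $1$, so it is tame. Now apply Theorem 2. $\square$

It is observed in [14, Sect. 3] that interpolation keeps the type of growth of an exponential weight. Corollary 1 changes it. For a Gaussian target, a tame exponential weight yields weights of Gaussian growth.

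**Corollary 2.** *Let $K$ be dominated. Then*

$$
r(K,\varrho^{-s})=r(P,L^{1/s}(\pi)),\qquad0<s<1,
$$

*and each of these weights is admissible if and only if $P$ has a gap on $L^2(\pi)$. If $K$ is also reversible, then for every weight $V$, tame or not,*

$$
r(K,\varrho^{-1/2})=\|P-E\|_{L^2(\pi)}\le r(K,V).\tag{9}
$$

**Proof.** The weights $\varrho^{-s}$ are tame, so the first identity is Theorem 2 together with (7). A gap on one space $L^p(\pi)$, $1<p<\infty$, gives a gap on all of them, by interpolation with $L^1(\pi)$ and $L^\infty$. For reversible $K$ the operator $P-E$ is self-adjoint, so its norm on $L^2(\pi)$ is its rate. The inequality in (9) follows from (1) and Lemma 1 with $W=V$ and $p=2$. $\square$

**Remark 5.** For reversible dominated chains the reflection maps the tame admissible weights onto themselves, and by (9) its fixed point $\varrho^{-1/2}$ has the best rate of all weights. If such a chain is geometrically ergodic, then for every $\sigma>\|P-E\|_{L^2(\pi)}$ and $|f|\le\varrho^{-1/2}$,

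$$
|P^nf(x)-Ef|\le C_\sigma\,\sigma^n\varrho(x)^{-1/2}\quad\text{almost everywhere}.
$$

**Remark 6.** These conclusions cannot be read off from a one-step drift condition. On $\{0,1,2,\dots\}$ let $\varrho(x)$ be proportional to $2^{-x}$ for even $x$ and to $2^{-x-2}$ for odd $x$. The lazy nearest neighbour Metropolis chain has a gap in $L^2(\pi)$, since its Dirichlet form and variance are comparable to those for the target $2^{-x-1}$. So $V=\varrho^{-s}$ is admissible for $0<s<1$. Yet every even point is a local maximum of $\varrho$, and $PV\ge V$ there.

We return to integration. For real $f$ and $g:=f-Ef$, the functional of [14] is

$$
\Phi(f)=\int g^2\,d\pi+2\sum_{l\ge1}\int g\,P^lg\,d\pi .
$$

The integrands and the initial distributions can now be described by the target alone.

**Corollary 3.** *Let $K$ be dominated. Suppose that it is reversible and geometrically ergodic, or that it has a tame admissible weight. Let $0\le\beta<s<1$. Then there is a constant $C$ such that for all $\nu\ll\pi$ and $N\ge1$,*

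$$
\sup_{f^2\le\varrho^{-\beta}}\big|Ne^2(f,\vartheta_N,\nu,K)-\Phi(f)\big|\le\frac CN\int\varrho^{-s}\,d\nu .
$$

**Proof.** In both cases there is a tame admissible $V$; in the first take $\varrho^{-1/2}$. By Corollary 1 and (8), $U:=V^{s-\beta}\varrho^{-\beta}$ is admissible, with $\varrho^{-\beta}\le CU$ and $U\le C\varrho^{-s}$. By (2), $\sqrt U$ is admissible too.

The rest is the usual covariance estimate. For some $\sigma<1$ we have $|g\,P^lg|\le C\sigma^lU$ and consequently

$$
\Big|\int gP^lg\,d\pi\Big|\le C\sigma^l,\qquad
\Big|\mathbb E\,g(X_j)g(X_{j+l})-\int gP^lg\,d\pi\Big|\le C\sigma^{j+l}\int U\,d\nu .
$$

Summation over $j$ and $l$ gives $|N^2e^2-N\Phi(f)|\le C\int U\,d\nu+C\sum_ll\sigma^l$. As $U$ is bounded away from zero, the assertion follows. $\square$

## 6. Extension to graphs

Finally we identify the geometric property behind Theorem 2. Let $X$ be an infinite connected graph with degrees at most $\Delta$. Let $B(x,n)$ be its balls and $v(n):=\max_x|B(x,n)|$. A *nearest neighbour chain* is an irreducible, aperiodic, positive recurrent chain which at each step stays put or moves along an edge. We take counting measure for $dx$, so that $\varrho(x)=\pi(\{x\})$.

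**Theorem 3.** *The following are equivalent.*

(a) *$v(n)^{1/n}\to1$.*

(b) *For every nearest neighbour chain and every weight $V$, the rate $r(P,\mathcal L^p_V)$ does not depend on $p\in[1,\infty]$; in particular $r(K^*,V^\sharp)=r(K,V)$.*

(c) *For every reversible nearest neighbour chain, $V^\sharp$ is admissible whenever $V$ is.*

**Proof.** Assume (a). Define $S$ and $\Pi$ as in the proof of Theorem 2, and let $r(P,\mathcal L_V^p)<\sigma<1$. The matrix $S^l-S^{l+1}$ has norm at most $C\sigma^l$ on $\ell^p$, so its entries obey the same bound. It has at most $v(l+1)$ nonzero entries in each row and each column. Also $S^n-\Pi=\sum_{l\ge n}(S^l-S^{l+1})$ entrywise. Hence, for every $q\in[1,\infty]$,

$$
\|S^n-\Pi\|_{\ell^q}\le C\sum_{l\ge n}v(l+1)\,\sigma^l,\qquad n\ge0 .
$$

The cases $n=0,1$ show that $\Pi$ and $S$ are bounded on $\ell^q$, and (a) gives $r(P,\mathcal L_V^q)\le\sigma$. This proves (b). Clearly (b) implies (c).

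Now suppose that (a) fails. As $v$ is submultiplicative, $v(n)\ge\omega_0^n$ for some $\omega_0>1$ and all $n$. Fix a vertex $o$. We claim that there are $\omega>1$, integers $n_i\to\infty$, and a spanning tree containing subtrees $\Sigma_i$ with

$$
\operatorname{diam}\Sigma_i\le2n_i,\qquad|\Sigma_i|\ge\omega^{n_i}.
$$

If $\limsup|B(o,n)|^{1/n}>1$, a tree of shortest paths from $o$ will do. Otherwise choose $x_n$ with $|B(x_n,n)|=v(n)$. For fixed $R$ and large $n$ this ball misses $B(o,R)$, since it is too large to lie in $B(o,R+2n)$. So infinitely many of these balls can be chosen pairwise disjoint. In each of them take a tree of shortest paths from the centre, and extend this forest to a spanning tree. The claim is proved.

Root the tree at $o$. Let $|x|$ be the depth of $x$, let $\bar x$ be its parent, and let $\Gamma(x)$ consist of $x$ and its descendants. Consider the chain which moves to the parent, if there is one, with probability $2/3$, moves to each child with probability $1/(3\Delta)$, and otherwise stays. It is reversible, $\varrho(x)$ is proportional to $(2\Delta)^{-|x|}$, and $\pi(\Gamma(x))\le2\varrho(x)$.

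Choose $1<\zeta<2$ with $\zeta^2<\omega$, and let $V(x):=\zeta^{|x|}$. Away from $o$ we have

$$
PV\le\Big(\frac2{3\zeta}+\frac\zeta3\Big)V,
$$

and the factor is less than $1$. So $V$ is admissible by Remark 1.

Suppose that $U:=V^\sharp$ were admissible. Then $h:=\sum_{n\ge0}(P^n-E)U$ satisfies $|h|+P|h|\le CU$ and $h-Ph=U-EU$. For $x\ne o$, sum this equation against $\pi$ over $\Gamma(x)$. The sum converges absolutely, and the inner edges cancel by detailed balance. We obtain

$$
\sum_{y\in\Gamma(x)}\varrho(y)U(y)=\pi(\Gamma(x))\,EU+\varrho(x)K(x,\bar x)\big(h(x)-h(\bar x)\big)\le C\varrho(x)U(x).
$$

The resulting inequality also holds for $x=o$, because $U$ is integrable. Since $\varrho U=1/V$, it says that

$$
\sum_{y\in\Gamma(x)}\zeta^{|x|-|y|}\le C\qquad\text{for all }x.
$$

For the vertex $x$ of least depth in $\Sigma_i$, the left side is at least $(\omega/\zeta^2)^{n_i}$, which is unbounded. So (c) fails. $\square$

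**Remark 7.** Independence of $p$ is a classical theme for spectra of Schrödinger operators [8]. Uniformly subexponential growth appears as a sufficient condition for elliptic operators in Sturm [19], and for graph Laplacians in Bauer, Hua and Keller [2]. Theorem 3 shows that for the reflection of weights it is also necessary.

## Conclusion

Gaps in weighted $L^p$-spaces, $1<p<\infty$, are completely described by the admissible weights of a chain and of its time reversal. For tame weights on $\mathbb R^d\times\mathbb Z^m$, and for all weights of nearest neighbour chains on graphs of uniformly subexponential growth, these two families are mirror images under $V\mapsto1/(\varrho V)$. For geometrically ergodic, reversible, dominated chains no search for a weight is needed: the powers $\varrho^{-s}$, $0<s<1$, are admissible, and $\varrho^{-1/2}$ has the best rate. The rates are identified exactly, but the proofs do not give explicit constants in front of them.
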